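\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathbb{S}^2}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\TV}{\mathrm{TV}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\title{\Large\bf Phantom Sources in Regularized Super-Resolution on the Unit Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total variation minimization recovers an atomic measure on $\St$ from its moments up to degree $N$ once the atoms are $C/N$ apart. We ask which separation keeps the regularized program, at low noise, from placing mass far away from every atom. The sharp answer is $\kappa_0N^{-3/4}$ with $\kappa_0=(128\pi^3/3)^{1/4}=6.03\ldots$. Above this threshold the recovered support lies within $O(1/N)$ of the true one. Below it, even positive measures can produce phantom sources at a distance independent of $N$. Recovery of the exact number of atoms has a second sharp threshold, of the same order and with a strictly larger constant.
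\end{abstract}

\tableofcontents

\section{Introduction}

Point sources on a sphere are a common model in astrophysics, acoustics and medical imaging, where an instrument resolves only the spherical harmonics up to some degree $N$. The \textit{super-resolution problem} is to find the positions and amplitudes of the sources, that is, an atomic measure $\mu^\star$, from these moments.

The variational approach of de Castro and Gamboa \cite{dCG} and of Cand\`es and Fernandez-Granda \cite{CF} selects the measure of least total variation with the given moments. Its success is proved by exhibiting a \textit{dual certificate}. On $\St$ this was done at separation $C/N$ by Bendory, Dekel and Feuer \cite{BDF}. Filbir, Schr\"oder and Veselovska \cite{FSV} built a certificate from the Jackson kernel and obtained the explicit separation $19.2\pi/N$. For noisy data they solve a Tikhonov-type program numerically and read off the support from its dual solution.

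A suitable certificate also bounds the amount of mass that the regularized program misplaces \cite{ADG}, but such bounds do not locate the support. Duval and Peyr\'e \cite{DP} showed that at low noise the support is governed by one particular certificate, the one of least $L^2$ norm. They also observed that an exactly recoverable measure can have an unstable support. Sufficient separation conditions for stability are known for a reweighted problem on the circle \cite{LT}, for well localized kernels \cite{PKP}, and for two atoms \cite{FC}. These results do not cover many atoms observed through the spherical Dirichlet kernel.

In this work we ask whether the separation that gives exact recovery also prevents the regularized program from inventing sources. It does not, and the right scale is $N^{-3/4}$. Let the atoms be $\kappa N^{-3/4}$ apart, let $N$ be large and the noise low, and put
\[
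\kappa_0=\Big(\frac{128\pi^3}{3}\Big)^{1/4}=6.03\ldots,\qquad \kappa_1=\kappa_0\sqrt{\gamma}\in[7.22,\,7.94],
\]
where $\gamma$ is given by \eqref{gamma}. Theorems~\ref{main} and~\ref{sharp} say the following.
\begin{itemize}
\item For $\kappa>\kappa_1$, every minimizer has exactly the right number of atoms. For $\kappa<\kappa_1$ this fails for some positive measures.
\item For $\kappa>\kappa_0$, every minimizer is supported within $O(1/N)$ of the true atoms.
\item For $\kappa<\kappa_0$, there are positive measures for which every minimizer carries mass at a distance from the true atoms that is independent of $N$.
\end{itemize}

The cause is the tail of the normalized Dirichlet kernel. It has size $N^{-3/2}$, so about $N^{3/2}$ distant atoms can interfere constructively and imitate a source. The number $\kappa_0^2$ is the point density of the hexagonal packing times the integral that appears in Gronwall's asymptotics \cite{Gr} for the Lebesgue constants of the sphere. The main difficulty is the range $\kappa_0<\kappa<\kappa_1$. There the non-degeneracy condition of \cite{DP} can fail, and the minimal certificate no longer solves a linear interpolation problem. We treat it as the solution of an obstacle problem and confine its contact set by a continuity argument.

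Section 2 states the regularized problem. Section 3 describes the far field of the Dirichlet kernel and constructs a localized certificate. Section 4 analyzes the minimal certificate and proves the positive results, and Section 5 shows that both constants are sharp. Three auxiliary proofs are placed in the appendices.

\section{Unit Sphere and Regularized Super-Resolution}

We first fix notation and then recall how the minimal certificate enters the problem.

\subsection{Polynomials on the Sphere}

Let $d$ be the geodesic distance, $B(z,r)$ the closed cap of radius $r$ about $z$, and $\Omega$ the surface measure. Let $\Pi_N$ be the space of real spherical polynomials of degree at most $N$, and put $n=N+1$. The low frequency part of a measure is $\pP\mu=\int D_N(\cdot,x)\dx\mu(x)$, where $D_N$ is the Dirichlet kernel. We use the normalization
\[
k(x,x')=\frac{4\pi}{n^2}D_N(x,x')=\frac1{n^2}\sum_{l=0}^N(2l+1)P_l(x\cdot x')=\frac1nP_N^{(1,0)}(x\cdot x'),
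\]
see \cite[(4.5.3)]{Sz}, and write $k_x=k(\cdot,x)$. This is the reproducing kernel of $\Pi_N$ for
\[
(f,g)=\frac{n^2}{4\pi}\int_{\St}fg\dx\Omega,\qquad \|f\|^2=(f,f).
\]
Since $k(x,x)=1$, we have $|k|\le1$ and $\|f\|_\infty\le\|f\|$.

The \textit{jet} of a function at $x$ consists of its value and gradient. Let $T_x$ be the span of $k_x$ and its two first derivatives in $x$. It is the orthogonal complement of the polynomials with zero jet at $x$.

The \textit{blow-up} of $f$ at $z$ is the function $y\mapsto f(\exp_z(y/n))$ on $\R^2$. Bernstein's inequality gives $\|\nabla^mf\|_\infty\le C_mn^m\|f\|_\infty$ on $\Pi_N$. Hence the blow-ups of uniformly bounded polynomials have locally uniformly convergent subsequences, and their derivatives converge as well. We use this without further comment.

\subsection{The Regularized Problem}

Let $\mu^\star=\sum_{j=1}^Mc_j\delta_{x_j}$ with real $c_j\neq0$, signs $u_j$, support $\X$ and separation $\rho(\X)=\min_{i\ne j}d(x_i,x_j)$. Given $Y=\pP\mu^\star+\varepsilon$ with noise $\varepsilon\in\Pi_N$, consider
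\begin{equation}\label{TP}\tag{RP$_\tau$}
\min_{\mu}\ \tfrac12\|\pP\mu-Y\|_{L^2}^2+\tau\|\mu\|_{\TV}
\end{equation}
over finite real measures. The dual program solved in \cite[Experiment 3]{FSV} has the penalty $\tau\|f\|_{L^2}$. A nonzero solution $f$ of it is the dual solution of \eqref{TP} with parameter $\tau/\|f\|_{L^2}$, so the two differ by a reparametrization.

A statement holds \textit{at low noise} if there is $\tau_0>0$, depending on $N$ and $\mu^\star$, such that it holds for every minimizer of \eqref{TP} whenever $0<\tau\le\tau_0$ and $\|\varepsilon\|_{L^2}\le\tau_0\tau$. This is the regime of \cite{DP}, and it includes $\varepsilon=0$.

A \textit{certificate} is a polynomial $q\in\Pi_N$ with $\|q\|_\infty\le1$ and $q(x_j)=u_j$ for all $j$. We denote by $\eta$ the certificate of least norm. A measure $\sigma$ is \textit{aligned} with $q$ if $\|q\|_\infty\le1$ and $\int q\dx\sigma=\|\sigma\|_{\TV}$. Then $\sigma$ is supported in $\{|q|=1\}$, and its restrictions to Borel sets are aligned with $q$ too.

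The next lemma is the spherical version of results in \cite{DP}. Its proof is in Appendix~\ref{appA}.

\begin{lem}\label{lownoise}
Suppose that some certificate has modulus less than $1$ off $\X$, and that arbitrary jets on $\X$ can be interpolated in $\Pi_N$. Let $\tau_i\to0$ and $\varepsilon_i/\tau_i\to0$, let $\mu_i$ be corresponding minimizers, and put $f_i=(Y_i-\pP\mu_i)/\tau_i$.
\begin{itemize}
\item[(a)] $\mu_i$ is aligned with $f_i$, $f_i\to\eta$, and $\mu_i\to\mu^\star$ weakly$^*$.
\item[(b)] If $1-|\eta|\ge c\,d(\cdot,\X)^2$ for some $c>0$, then $\mu_i$ consists of exactly $M$ atoms for large $i$.
\item[(c)] If every $\mu_i$ is supported on at most $M$ points, then $\eta\in\sum_jT_{x_j}$.
\end{itemize}
\end{lem}

\section{Far Field and Localized Kernels}

From now on $\kappa>0$ is fixed, and
\[
\rho(\X)\ge\Delta:=\kappa N^{-3/4},\qquad t:=\kappa_0^2/\kappa^2 .
\]
Thus $M=O(n^{3/2})$ and $n\Delta\to\infty$. The symbol $o(\cdot)$ refers to $N\to\infty$. It is uniform in $\X$, in the signs, in base points, and in the parameter $s$ of Section 4. Constants $C$ may depend on $\kappa$, and other dependencies are shown by subscripts. Put
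\[
A(r)=\frac{2J_1(r)}{r},\qquad E(\theta)=\frac{1}{\sqrt\pi\,\sin^{3/2}(\theta/2)\cos^{1/2}(\theta/2)},
\]
where $J_m$ is the Bessel function, and write $A(y)=A(|y|)$ for $y\in\R^2$. Then $\nabla^2A(0)=-\frac14I$, and $1-|A(y)|$ is comparable to $\min(1,|y|^2)$. Finally let
\[
b(\theta)=\begin{cases}(1+n\theta)^{-3/2},&\theta\le\pi/2,\\ n^{-1}(1+n(\pi-\theta))^{-1/2},&\theta>\pi/2.\end{cases}
\]
Changing $\theta$ by at most $R/n$ changes $b(\theta)$ by a factor of at most $C_R$.

\begin{lem}\label{kernel}
Let $\theta=d(x,x')$ and $0<\delta\le\pi/2$.
\begin{itemize}
\item[(a)] $|\nabla_{x'}^mk(x,x')|\le Cn^mb(\theta)$ for $m=0,1,2$.
\item[(b)] Let $z\in\St$ and $\theta_j=d(z,x_j)$. The sum of $b(\theta_j)$ over all $j$ with $\theta_j\ge\Delta/2$ and $\theta_j\notin(\delta,\pi-\delta)$ is at most $C\sqrt\delta+o(1)$.
\item[(c)] $k(x,x')=n^{-3/2}E(\theta)\cos(n\theta-3\pi/4)+O_\delta(n^{-5/2})$ for $\delta\le\theta\le\pi-\delta$.
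\item[(d)] $k(\exp_z(y/n),\exp_z(y'/n))\to A(y-y')$ locally uniformly, with all derivatives.
\end{itemize}
\end{lem}

For the proof see Appendix~\ref{appB}. We now identify the field that the distant atoms create near a point $z$,
\[
W_z=\sum_{j\colon d(x_j,z)\ge\Delta/2}u_jk_{x_j}.
\]
Let $\mathrm d\xi$ be the uniform probability measure on the unit circle, and let $\W_t$ be the set of functions
\begin{equation}\label{wave}
w(y)=\mathrm{Re}\int_{\mathbb S^1}a(\xi)\e^{\im\xi\cdot y}\dx\xi,\qquad a\in L^\infty(\mathbb S^1;\mathbb C),\quad |a|\le t .
\end{equation}
This set is compact for locally uniform convergence, and its elements satisfy $|w|\le t$.

\begin{lem}\label{far}
(a) Along any sequence with $N\to\infty$, the blow-ups of $W_z$ at $z$ have a subsequence that converges to an element of $\W_t$. In particular $|W_z|\le t+o(1)$ on $B(z,R/n)$ for fixed $R$.

(b) Let $0<t'<t$, let $a$ be continuous with $|a|\equiv t'$, and let $z\in\St$. There are $\delta>0$ and, for large $N$, sets $\X$ with $\rho(\X)\ge\Delta$ and $d(\pm z,\X)\ge2\delta$ such that, for $u_j\equiv1$, the blow-ups of $W_z$ converge to \eqref{wave}.
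\end{lem}

\begin{proof}
We use Thue's theorem that the hexagonal packing is the densest packing of discs in the plane, see \cite{FT}. Applied in almost isometric charts, it has two consequences. Every weak$^*$ limit of $\Delta^2\sum_j\delta_{x_j}$, for $\Delta$-separated sets with $\Delta\to0$, is at most $\frac2{\sqrt3}\Omega$. Moreover, $\frac2{\sqrt3}\Omega$ is the limit for suitable sets patched together from hexagonal lattices. We also need
\begin{equation}\label{constant}
\frac2{\sqrt3}\,2\pi\int_0^\pi E(\theta)\sin\theta\dx\theta
=\frac{16\sqrt\pi}{\sqrt3}\int_0^{\pi/2}\sqrt{\cot v}\dx v=\frac{16\pi^{3/2}}{\sqrt6}=\kappa_0^2 .
\end{equation}

(a) By Lemma~\ref{kernel}(a),(b) the polynomials $W_z$ are uniformly bounded, so we may assume that their blow-ups converge. Let $(\theta_j,\xi_j)$ be the polar coordinates of $x_j$ about $z$. For $\delta<\theta_j<\pi-\delta$ and bounded $y$,
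\[
n\,d(\exp_z(y/n),x_j)=n\theta_j-\xi_j\cdot y+O_\delta(1/n).
\]
By Lemma~\ref{kernel}(c), these atoms contribute $\mathrm{Re}\int\e^{\im\xi\cdot y}\dx a_N(\xi)+o(1)$, where
\begin{equation}\label{aN}
a_N=n^{-3/2}\sum_{\delta<\theta_j<\pi-\delta}u_jE(\theta_j)\e^{-\im(n\theta_j-3\pi/4)}\delta_{\xi_j}.
\end{equation}
Since $n^{-3/2}\sim\Delta^2/\kappa^2$, the packing bound and \eqref{constant} show that every weak$^*$ limit of $a_N$ has the form $a\dx\xi$ with $|a|\le t$. The remaining atoms contribute at most $C_R\sqrt\delta+o(1)$ on $|y|\le R$. Letting $\delta\to0$ and using the compactness of $\W_t$ proves (a).

(b) Let $\kappa^2t_\delta$ be the left side of \eqref{constant} with the integral restricted to $[3\delta,\pi-3\delta]$, and choose $\delta$ with $t_\delta>t'$. Take asymptotically densest sets with separation $(t_\delta/t')^{1/2}\Delta$, and keep the points with $3\delta\le\theta_j\le\pi-3\delta$. Move each point along its meridian by at most $\pi/n$ so that $\e^{-\im(n\theta_j-3\pi/4)}=a(\xi_j)/t'$. Since $1/n=o(\Delta)$, the separation remains at least $\Delta$. The measures \eqref{aN} now converge to $a\dx\xi$.
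\end{proof}

Near an atom, the interpolation conditions remove the jet of the far field. For $w$ as in \eqref{wave} and $y=(r,0)$, $\xi=(\cos\phi,\sin\phi)$, we have
\begin{equation}\label{corrected}
w(y)-w(0)A(y)+4\nabla w(0)\cdot\nabla A(y)=\mathrm{Re}\int a(\xi)\psi(r,\phi)\dx\xi,
\end{equation}
where $\psi(r,\phi)=\e^{\im r\cos\phi}-A(r)+4\im A'(r)\cos\phi$. The left side has zero jet at the origin. Its size is measured by the constant
\begin{equation}\label{gamma}
\gamma=\sup_{r>0}\frac{1}{1-|A(r)|}\cdot\frac1{2\pi}\int_0^{2\pi}|\psi(r,\phi)|\dx\phi .
\end{equation}
In Appendix~\ref{appC} we show that $\frac13+\frac{2\sqrt3}{\pi}\le\gamma\le\sqrt3$. In particular $\gamma>1$.

We finish this section with a certificate of almost minimal norm. It comes from the Hermite interpolation scheme of \cite{CF,BDF,FSV}, applied to a kernel close to $k$. A \textit{taper} is a smooth, compactly supported $h\colon[0,\infty)\to[0,1]$ that equals $1$ near $0$. The kernel
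\[
k^h(x,x')=n^{-2}\sum_lh(l/n)(2l+1)P_l(x\cdot x')
\]
is localized: for all $m$ and $p$, its derivatives of order $m$ are $O_{h,m,p}(n^m(1+n\theta)^{-p})$, see \cite[Section 2.6]{DX}. By the Mehler--Heine formula its blow-ups converge, as in Lemma~\ref{kernel}(d), to $A_h(y)=\pi^{-1}\int_{\R^2}h(|v|)\e^{\im v\cdot y}\dx v$. Put
\[
\omega(x)=\min\{1,n^2d(x,\X)^2\},\qquad [\varphi]=\max_{m\le2}n^{-m}\|\nabla^m\varphi\|_\infty,\qquad G=\sum_ju_jk_{x_j}.
\]

\begin{lem}\label{cert}
There is an absolute constant $c>0$ such that the following holds for large $N$.
\begin{itemize}
\item[(a)] For each $\varphi\in C^2(\St)$ there is $I\varphi\in\Pi_N$ with the same jets on $\X$, $[I\varphi]\le C[\varphi]$ and $\|I\varphi\|\le C\sqrt M\,[\varphi]$.
\item[(b)] There is a certificate $q^\circ$ with $|q^\circ|\le1-c\,\omega$ and $\|q^\circ\|^2\le M+o(M)$.
\item[(c)] $\|G\|^2\le M+o(M)$.
\end{itemize}
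\end{lem}

\begin{proof}
Fix $0<\alpha\le1/2$ and a taper with $h=1$ on $[0,1-\alpha]$ and $h=0$ on $[1,\infty)$. We look for an interpolant $q(x)=\lambda(k^h(x,\cdot))$, where $\lambda$ is a combination of values and first derivatives on $\X$, the latter scaled by $1/n$. The diagonal $3\times3$ blocks of the interpolation matrix converge to the positive definite matrix $\mathrm{diag}(A_h(0),-\nabla^2A_h(0))$. The remaining entries have absolute row sums $O_h((n\Delta)^{-3})=o(1)$. Hence the system is solvable with coefficients $O([\varphi])$, and $[q]\le C_h[\varphi]$. Since $h^2\le h$, we have $\|q\|^2\le\lambda(q)=\lambda(\varphi)$. Taking $\alpha=1/2$ gives (a).

For the jets $(u_j,0)$, the value coefficients are $u_j/A_h(0)+o(1)$ and the derivative coefficients are $o(1)$. Thus $\|q\|^2\le((1-\alpha)^{-2}+o(1))M$. Up to $o(1)$ in the scaled $C^2$ norm, $q$ equals $u_jk^h(\cdot,x_j)/A_h(0)$ on $B(x_j,\Delta/2)$ and vanishes outside these caps. Since $h=1$ on $[0,1/2]$,
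\[
A_h(0)\pm A_h(y)\ge\tfrac14\big(1\pm A(y/2)\big),\qquad A_h(0)\le1 .
\]
As $q$ has exactly the jet $(u_j,0)$ at $x_j$, we get $|q|\le1-c\,\omega$ for large $N$, with $c$ independent of $\alpha$. Letting $\alpha$ tend to zero slowly with $N$ gives (b).

For (c), take a taper with $h=1$ on $[0,1]$ and $h=0$ on $[1+\alpha,\infty)$. Then $k^h-k$ is positive semidefinite, so $\|G\|^2\le\sum_{i,j}u_iu_jk^h(x_i,x_j)\le((1+\alpha)^2+o(1))M$.
\end{proof}

In particular Lemma~\ref{lownoise} applies to all measures considered below, and all of them are recovered exactly from noiseless data by total variation minimization.

\section{Minimal Certificate on the Sphere}

\subsection{Sources of the Certificate}

We connect $\eta$ to zero by a path. For $0\le s\le1$, let $q_s$ be the element of least norm in
\[
\mathcal C_s=\{q\in\Pi_N\colon \|q\|_\infty\le1,\ q(x_j)=su_j,\ \nabla q(x_j)=0\text{ for all }j\}.
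\]
This set contains $sq^\circ$, and $q_0=0$, $q_1=\eta$. An element of $\mathcal C_s$ can be moved continuously into $\mathcal C_{s'}$, by scaling if $s'<s$ and by a convex combination with $q^\circ$ if $s'>s$. Compactness and the uniqueness of the minimizer then show that $s\mapsto q_s$ is continuous.

Both $q=q_s$ and $q=sq^\circ$ satisfy $(q,G)=sM$ and $\|q\|^2\le s^2(M+o(M))$. By Lemma~\ref{cert}(c), both therefore satisfy $\|q-sG\|^2=o(M)$. Hence
\begin{equation}\label{energy}
\|q_s-sG\|^2=o(M),\qquad (q_s,sq^\circ-q_s)=o(M).
\end{equation}

A \textit{source} is a functional $S=\lambda-\sigma$ on $C^2(\St)$, where $\lambda$ is a combination of values and first derivatives on $\X$, and $\sigma$ is a finite real measure. Its \textit{field} and \textit{strength} are
\[
KS(x)=S(k_x),\qquad [S]_*=\sup\{|S(\varphi)|\colon[\varphi]\le1\}.
\]
We have $(KS,f)=S(f)$ for $f\in\Pi_N$. If $S$ is supported in $B(z,r)$, a cutoff shows that $|S(\varphi)|$ is at most $C[S]_*$ times the scaled $C^2$ norm of $\varphi$ on $B(z,r+1/n)$.

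Let $S^0=\sum_ju_j\delta_{x_j}$, so that $KS^0=G$. Write $\varphi=I\varphi+(\varphi-I\varphi)$, and note that the second term has zero jets on $\X$ and is bounded by $C[\varphi]\omega$. This gives, for every source,
\begin{equation}\label{dual}
[S-sS^0]_*\le C\sqrt M\,\|KS-sG\|+C\int\omega\dx|\sigma| .
\end{equation}

We call $S$ \textit{admissible} for $q_s$ if $KS=q_s$ and $\sigma$ is aligned with $q_s$. For $s<1$ an admissible source exists. Indeed, $sq^\circ$ is then an interior point of the ball $\{\|q\|_\infty\le1\}$, so the Lagrange multiplier rule applies, and by the Hahn--Banach theorem the outer normals of this ball at $q_s$ are represented by aligned measures.

For an admissible source we compare with $sq^\circ$, as is usual in stability estimates \cite{ADG}:
\[
c\int\omega\dx|\sigma|\le\int(q_s-sq^\circ)\dx\sigma=S(sq^\circ-q_s)=(q_s,sq^\circ-q_s).
\]
Together with \eqref{energy} and \eqref{dual} this yields
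\begin{equation}\label{mean}
[S-sS^0]_*=o(n^{3/2}).
\end{equation}

This estimate controls the source on average. To control it near each atom, fix $R\ge1$, put $B_j=B(x_j,R/n)$, and consider the hypothesis
\begin{equation}\label{H}\tag{H$_R$}
q_s\text{ has an admissible source with }\mathrm{supp}\,\sigma\subset\textstyle\bigcup_jB_j .
\end{equation}
Under \eqref{H} we write $S=\sum_jS_j$ with $S_j=\lambda_j-\sigma_j$ supported in $B_j$, and put
\[
\nu_j=\int\omega\dx|\sigma_j|,\qquad g_j=KS_j,\qquad w_j=\sum_{i\neq j}g_i .
\]

\begin{lem}\label{structure}
Assume \eqref{H} and let $N$ be large. Then $[S_j]_*\le C_R$ and $\|w_j\|_\infty\le C_R$ for all $j$. Moreover, for every $z\in\St$,
\begin{equation}\label{background}
\sum_{j\colon d(x_j,z)\ge\Delta/2}g_j=sW_z+o(1)\quad\text{on }B(z,R/n).
\end{equation}
\end{lem}

\begin{proof}
Let $H=\max_i[S_i]_*$. Call $\varphi\in\Pi_N$ localized at $x_j$ if $n^{-m}|\nabla^m\varphi|\le C_R(1+n\,d(\cdot,x_j))^{-3}$ for $m\le2$. Since $\|q_s\|_\infty\le1$, such a polynomial satisfies
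\begin{equation}\label{test}
|S_j(\varphi)|\le|(q_s,\varphi)|+\sum_{i\ne j}|S_i(\varphi)|\le C_R+o(1)H .
\end{equation}

We first approximate $f=q_s-sq^\circ$ on $B_j$ by a localized polynomial. Let $V=k^h(\cdot,x_j)$ for a taper supported in $[0,1/(2R)]$, and let $y$ be $n$ times the orthogonal projection of $x$ onto the tangent plane at $x_j$. In the chart $|y|\le R$ about $x_j$, which covers $B_j$, the function $V$ is bounded below, and $f/V$ lies in a bounded subset of $C^3$. By the theorems of Arzel\`a--Ascoli and Weierstrass, $f/V$ can be approximated in $C^2$, to any prescribed accuracy, by a polynomial $Q(y)$ whose degree and coefficients are bounded in terms of $R$ and the accuracy. Since $f$ has zero jet at $x_j$, we may delete the affine part of $Q$.

In this way we obtain a localized $\varphi_j=Q(y)V\in\Pi_N$ with zero jet at $x_j$ and $|\varphi_j-f|\le\frac c2\omega$ on $B_j$. Alignment and \eqref{test} give
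\[
\tfrac c2\nu_j\le\int\varphi_j\dx\sigma_j=-S_j(\varphi_j)\le C_R+o(1)H .
\]

Next let $[\varphi]\le1$. For a fixed taper supported in $[0,1]$, let $\tilde\varphi$ be the combination of $k^h(\cdot,x_j)$ and its first derivatives in $x_j$ that has the jet of $\varphi$ at $x_j$. Then $\tilde\varphi$ is localized, $[\tilde\varphi]+\|\tilde\varphi\|\le C$, and
\begin{equation}\label{strength}
|S_j(\varphi)|\le|S_j(\tilde\varphi)|+C\nu_j ,
\end{equation}
with $C$ independent of $R$. Hence $H\le C_R+o(1)H$, and so $H\le C_R$. The bound for $w_j$ follows from Lemma~\ref{kernel}(a),(b).

Finally, on $B(z,R/n)$ we have
\[
|g_j-su_jk_{x_j}|\le C_R\,[S_j-su_j\delta_{x_j}]_*\,b(\theta_j),\qquad\theta_j=d(z,x_j).
\]
The terms of \eqref{background} with $\theta_j\notin(\delta,\pi-\delta)$ thus produce an error of at most $C_R\sqrt\delta+o(1)$. For the others, $b(\theta_j)\le C_\delta n^{-3/2}$. Cutoffs with disjoint supports give $\sum_j[S_j-su_j\delta_{x_j}]_*\le C[S-sS^0]_*$, so by \eqref{mean} these terms produce an error $o(1)$. Since $\delta$ is arbitrary, \eqref{background} follows.
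\end{proof}

\subsection{Bounds for the Certificate}

The constants in Lemma~\ref{structure} depend on $R$. When $t<1$ we can remove this dependence. The reason is that a far field of size less than $1$ can be cancelled near an atom at bounded cost, without being enlarged much elsewhere.

\begin{lem}\label{compare}
Let $t<1$. There are $C_1,c_1>0$, independent of $R$, with the following property. If \eqref{H} holds and $N\ge N_0(\kappa,R)$, then for each $j$ there is $p_j\in\Pi_N$ such that $\|p_j\|\le C_1$, the jet of $w_j+p_j$ at $x_j$ is zero, and
\begin{equation}\label{slack}
|k_{x_j}|+|w_j+p_j|\le1-c_1\omega\quad\text{on }B_j .
\end{equation}
If $t<1/\gamma$, one can take $p_j\in T_{x_j}$.
\end{lem}

\begin{proof}
We first solve the problem in the plane. Let $PW$ be the space of real $L^2$ functions with spectrum in the unit disc, normed so that $A(y-y')$ is its reproducing kernel. We claim that for each $w\in\W_t$ there is $p\in PW$, of norm bounded in terms of $t$, such that $w+p$ has zero jet at $0$ and
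\begin{equation}\label{plane}
|A|+|w+p|\le1-2c_1\min(1,|y|^2)\quad\text{on }\R^2 .
\end{equation}

If $t<1/\gamma$, take $p=-w(0)A+4\nabla w(0)\cdot\nabla A$. By \eqref{corrected}, \eqref{gamma} and rotation invariance, $|w+p|\le t\gamma(1-|A|)$, which gives \eqref{plane}.

For general $t<1$ and small $\alpha>0$, put
\[
w_\alpha(y)=w(y)-\frac1\alpha\int_{1/2}^1w(vy)\,\e^{-(1-v)/\alpha}\dx v .
\]
The Fourier transform of $w_\alpha-w$ is a function bounded by $C/\alpha$ and supported in the unit disc, so $w_\alpha-w\in PW$. Extending the integral to $(-\infty,1]$ gives
\[
w_\alpha(y)=\mathrm{Re}\int a(\xi)\e^{\im\xi\cdot y}\frac{\im\alpha\,\xi\cdot y}{1+\im\alpha\,\xi\cdot y}\dx\xi+O(\e^{-1/(2\alpha)}),
\]
where the error bound holds on $\R^2$ together with two derivatives. Thus $|w_\alpha|\le t+O(\e^{-1/(2\alpha)})$ everywhere, and $w_\alpha\to0$ in $C^2$ on compact sets as $\alpha\to0$, uniformly in $w$. Define $p$ by
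\[
w+p=w_\alpha-w_\alpha(0)A+4\nabla w_\alpha(0)\cdot\nabla A .
\]
Choose $r_0$ with $|A|\le(1-t)/2$ for $|y|\ge r_0$. For small $\alpha$ the left side of \eqref{plane} is at most $(3+t)/4$ there. On $|y|\le r_0$, the function $|w+p|$ is at most an arbitrarily small multiple of $|y|^2$. Fixing $\alpha=\alpha(t)$ proves the claim.

Let $C_1$ exceed the bound for the norm of $p$ by $1$, and suppose that the lemma fails for some $R$ along a sequence $N\to\infty$. By \eqref{background} and Lemma~\ref{far}(a), we may assume that the blow-ups of $w_j$ at $x_j$ converge on $|y|\le R$ to some $w\in\W_t$. Approximate the corresponding $p$ in $PW$, and hence in $C^2$, by a finite combination of translates $A(\cdot-y_i)$. Replace each translate by $k_{x}$ with $x=\exp_{x_j}(y_i/n)$, and correct the jet at $x_j$ by a small element of $T_{x_j}$. If $t<1/\gamma$, take instead the element of $T_{x_j}$ that cancels the jet of $w_j$.

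By Lemma~\ref{kernel}(d), the resulting $p_j$ has norm at most $C_1$ for large $N$. The blow-ups of $k_{x_j}$ and $w_j+p_j$ differ from $A$ and $w+p$ by functions with zero jet at $0$ and arbitrarily small second derivatives on $|y|\le R$. So \eqref{plane} implies \eqref{slack}, a contradiction.
\end{proof}

\begin{lem}\label{confine}
Let $t<1$. There is $R=R(\kappa)$ such that, for large $N$, \eqref{H} implies
\[
|q_s(z)|\le\frac{1+t}2\quad\text{whenever }d(z,\X)\ge R/n .
\]
If $t<1/\gamma$, it also implies $|q_s|\le1-c_1\omega$ on each $B_j$.
\end{lem}

\begin{proof}
Let $R$ be arbitrary for the moment, and put $\tilde g_j=su_jk_{x_j}+p_j$. The difference $g_j-\tilde g_j=q_s-(w_j+\tilde g_j)$ has zero jet at $x_j$. By alignment and \eqref{slack},
\begin{equation}\label{local}
c_1\nu_j\le\int(g_j-\tilde g_j)\dx\sigma_j=S_j(\tilde g_j-g_j)=(g_j,\tilde g_j)-\|g_j\|^2 .
\end{equation}
If $t<1/\gamma$, then $\tilde g_j\in T_{x_j}$ is orthogonal to $g_j-\tilde g_j$, and the right side equals $-\|g_j-\tilde g_j\|^2$. Hence $g_j=\tilde g_j$, and \eqref{slack} gives the second assertion.

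In all cases, \eqref{local} gives $\|g_j\|\le\|\tilde g_j\|\le1+C_1$ and $c_1\nu_j\le(1+C_1)^2$. Using $S_j(\tilde\varphi)=(g_j,\tilde\varphi)$ in \eqref{strength}, we obtain
\[
[S_j]_*+\nu_j\le C_2,\qquad\text{with $C_2$ independent of $R$.}
\]
Let $\beta=(1-t)/4$. By Lemma~\ref{kernel}(a) there is $L\ge2$, independent of $R$, with the following property for large $N$: a source of strength at most $C_2$ that is supported in a cap has a field of modulus at most $\beta$ at distance at least $L/n$ from that cap. We now fix
\[
R_0=(\lceil C_2/\beta\rceil+1)L,\qquad R=R_0+L .
\]

Among the rings $iL<n\,d(\cdot,x_j)\le(i+1)L$ with $1\le i\le\lceil C_2/\beta\rceil$, one has $|\sigma_j|$-measure at most $\beta$, because $\omega=1$ on them. Split $\sigma_j=\sigma^{\rm in}+\sigma^{\rm ring}+\sigma^{\rm out}$ accordingly. The source $\lambda_j-\sigma^{\rm in}$ has strength at most $[S_j]_*+\nu_j\le C_2$. Also $|w_j|\le t+\beta$ on $B_j$, by \eqref{background} and Lemma~\ref{far}(a). Therefore
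\begin{align*}
\|\sigma^{\rm out}\|_{\TV}=\int q_s\dx\sigma^{\rm out}
&=\int\big(w_j+K(\lambda_j-\sigma^{\rm in})-K\sigma^{\rm ring}\big)\dx\sigma^{\rm out}-\|K\sigma^{\rm out}\|^2\\
&\le(t+3\beta)\|\sigma^{\rm out}\|_{\TV}.
\end{align*}
Since $t+3\beta<1$, we get $\sigma^{\rm out}=0$. Thus each $S_j$ is supported in $B(x_j,R_0/n)$.

Now let $d(z,\X)\ge R/n$. At most one atom has $d(x_j,z)<\Delta/2$, and for it $|g_j(z)|\le\beta$. The sum of the other fields at $z$ has modulus at most $t+\beta$, again by \eqref{background} and Lemma~\ref{far}(a). Hence $|q_s(z)|\le t+2\beta=(1+t)/2$.
\end{proof}

We can now follow the path $q_s$ from $0$ to $\eta$ and obtain the positive half of our result.

\begin{thm}\label{main}
Let $\kappa>\kappa_0$. There are $R$ and $N_0$, depending only on $\kappa$, such that the following holds for all $N\ge N_0$ and all real atomic measures $\mu^\star$ with $\rho(\X)\ge\kappa N^{-3/4}$.
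\begin{itemize}
\item[(a)] At low noise, every minimizer of \eqref{TP} is supported within distance $R/N$ of $\X$.
\item[(b)] If $\kappa>\kappa_1$, then at low noise every minimizer consists of exactly $M$ atoms.
\end{itemize}
\end{thm}

\begin{proof}
We have $t<1$. Take $R$ from Lemma~\ref{confine}, and let $m(s)$ be the maximum of $|q_s|$ on $\{d(\cdot,\X)\ge R/n\}$. This function is continuous, and $m(0)=0$. If $s<1$ and $m(s)<1$, then $q_s$ has an admissible source, and alignment forces \eqref{H}. So $m(s)\le(1+t)/2$. Thus $m$ takes no value in $((1+t)/2,1)$ on $[0,1)$, and by continuity $m\le(1+t)/2$ on $[0,1]$. The case $s=1$ and Lemma~\ref{lownoise}(a) give (a).

If $\kappa>\kappa_1$, then $t<1/\gamma$, and Lemma~\ref{confine} gives $|q_s|\le1-c_1\omega$ on every $B_j$ for all $s<1$. The same bound follows for $\eta$, and Lemma~\ref{lownoise}(b) gives (b).
\end{proof}

\section{Sharpness of the Constants}

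The sets of Lemma~\ref{far}(b) show that neither constant in Theorem~\ref{main} can be lowered.

\begin{thm}\label{sharp}
(a) Let $0<\kappa<\kappa_0$ and $0<m<\kappa_0^2/\kappa^2-1$. There is $\delta>0$ such that for every large $N$ there is a set $\X$ with $\rho(\X)\ge\kappa N^{-3/4}$ and the following property. For every positive measure $\mu^\star$ with support $\X$, at low noise every minimizer $\mu$ of \eqref{TP} satisfies
\[
|\mu|\big(\{x\colon d(x,\X)\ge\delta\}\big)\ge m\,\frac{4\pi\tau}{(N+1)^2}.
\]

(b) Let $0<\kappa<\kappa_1$. For every large $N$ there is a set $\X$ with $\rho(\X)\ge\kappa N^{-3/4}$ such that, for every positive measure with support $\X$, at low noise the support of every minimizer has more than $|\X|$ points.
\end{thm}

\begin{proof}
(a) Choose $t'$ with $1+m<t'<t$, fix $z\in\St$, and take $\delta$ and $\X$ from Lemma~\ref{far}(b) with $a\equiv t'$. Then $G(z)=t'+o(1)$. For a minimizer $\mu$ put
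\[
f=\frac{Y-\pP\mu}{\tau},\qquad\lambda=\frac{n^2}{4\pi\tau}\mu^\star,\qquad\sigma=\frac{n^2}{4\pi\tau}\mu,\qquad S=\lambda-\sigma .
\]
Then $KS=f-\varepsilon/\tau$. By Lemma~\ref{lownoise}(a), $\sigma$ is aligned with $f$, and at low noise both $f$ and $KS$ are within $1/n$ of $\eta$ in the norm $\|\cdot\|$. Since $\lambda(q^\circ-f)\ge0$, \eqref{energy} gives
\[
c\int\omega\dx|\sigma|\le\int(f-q^\circ)\dx\sigma\le S(q^\circ-f)=(KS,q^\circ-f)=o(M).
\]
So $[S-S^0]_*=o(n^{3/2})$ by \eqref{dual}.

Let $Z=B(z,\delta)\cup B(-z,\delta)$, which has distance at least $\delta$ from $\X$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ off $Z$ and vanishes within $\delta/2$ of $\pm z$. By Lemma~\ref{kernel}(a), $[\chi k_z]\le C_\delta n^{-3/2}$, so $S(\chi k_z)=G(z)+o(1)$. Hence
\[
1+\frac1n\ge KS(z)=S(\chi k_z)-\int(1-\chi)k_z\dx\sigma\ge t'-o(1)-|\sigma|(Z).
\]
For large $N$ this gives $|\sigma|(Z)\ge m$, as claimed.

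(b) Now $t\gamma>1$. By \eqref{gamma}, there are $r>0$ and $t'<t$ with $t'\int|\psi(r,\phi)|\dx\xi>1-|A(r)|$. Approximating the optimal phase by a continuous one, we find a continuous $a$ with $|a|\equiv t'$ and
\begin{equation}\label{violate}
\Big|A(r)+\mathrm{Re}\int a(\xi)\psi(r,\phi)\dx\xi\Big|>1 .
\end{equation}
Let $\X$ be the set of Lemma~\ref{far}(b) with the point $x_1=z$ added.

Suppose the assertion fails for infinitely many $N$. For these, Lemma~\ref{lownoise}(c) gives $\eta\in\sum_jT_{x_j}$. So \eqref{H} holds with $s=1$, $\sigma=0$ and $R=r+1$. We have $\eta=w_1+g_1$ with $g_1\in T_z$, and by \eqref{background} the blow-ups of $w_1$ converge on $|y|\le R$ to the function $w$ in \eqref{wave}. The jet of $\eta$ at $z$ is $(1,0)$, and this determines $g_1$. By Lemma~\ref{kernel}(d), the blow-ups of $\eta$ converge to
\[
A+w-w(0)A+4\nabla w(0)\cdot\nabla A .
\]
By \eqref{corrected} and \eqref{violate}, this function has modulus greater than $1$ at $(r,0)$. That contradicts $\|\eta\|_\infty\le1$.
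\end{proof}

\textit{Remark.} The phantom mass vanishes with $\tau$, in agreement with weak$^*$ convergence, but its distance from $\X$ does not. It therefore matters for any method that reads off the support from the set where the dual solution has modulus one.

\textit{Remark.} The effect comes from the sharp cutoff in the data term. If degree $l$ is weighted there by $h(l/n)$, for a taper supported in $[0,1]$, then the minimal certificate is the Hermite interpolant built from $k^h$. The bound $|q|\le1-c\,\omega$ for that interpolant needs only a separation $C_h/N$. This is the reweighting device used on the circle in \cite{LT}.

\textit{Remark.} Both theorems concern worst-case supports as $N\to\infty$. We have not estimated $N_0$ or $\tau_0$, and we make no claim at $\kappa=\kappa_0$ about phantoms or at $\kappa=\kappa_1$ about the number of atoms.

\appendix

\section{Proof of Lemma~\ref{lownoise}}\label{appA}

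(a) The optimality condition for \eqref{TP} says that $\mu_i$ is aligned with $f_i$. It implies that $f_i$ is the $L^2$ projection of $Y_i/\tau_i$ onto $\{f\in\Pi_N\colon\|f\|_\infty\le1\}$. Projections are nonexpansive, so to prove $f_i\to\eta$ we may assume $\varepsilon_i=0$. Then $f_i$ maximizes $\int f\dx\mu^\star-\frac{\tau_i}2\|f\|_{L^2}^2$ on this set. Comparison with $\eta$ gives $\|f_i\|\le\|\eta\|$ and $\int f_i\dx\mu^\star\to\|\mu^\star\|_{\TV}$. Every cluster point is thus a certificate of norm at most $\|\eta\|$, and so equals $\eta$.

Comparison of the objective at $\mu_i$ and $\mu^\star$ gives $\|\mu_i\|_{\TV}\le\|\mu^\star\|_{\TV}+\|\varepsilon_i\|_{L^2}^2/(2\tau_i)$. Hence every weak$^*$ cluster point has the moments of $\mu^\star$ and no larger norm. It is therefore aligned with every certificate, so it is supported on $\X$. By interpolation it equals $\mu^\star$.

(b) We have $f_i\to\eta$ in $C^2$. For large $i$, the function $u_jf_i$ is positive and strictly concave on a fixed small cap about $x_j$, and $|f_i|<1$ outside these caps. So $\mu_i$ is supported on at most $M$ points, and by (a) on exactly $M$.

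(c) By (a), for large $i$ there is one atom of $\mu_i$ near each $x_j$, and the vector $v_i$ of errors in amplitudes and positions tends to zero. Taylor's formula gives
\[
\varepsilon_i-\tau_if_i=\pP\mu_i-\pP\mu^\star=\Gamma v_i+O(|v_i|^2),
\]
where $\Gamma$ is linear with range $\sum_jT_{x_j}$. It is injective, since jets on $\X$ can be interpolated and $c_j\ne0$. Thus $v_i=O(\tau_i)$ and $\eta=-\lim\Gamma v_i/\tau_i$. \qed

\section{Proof of Lemma~\ref{kernel}}\label{appB}

Write $k(x,x')=p(\cos\theta)$. By \cite[(4.21.7)]{Sz}, $p^{(m)}$ is $P^{(1+m,m)}_{N-m}$ times a factor $O(n^{m-1})$. By \cite[(7.32.5)]{Sz},
\[
|P_N^{(\alpha,\beta)}(\cos\theta)|\le C_{\alpha,\beta}\,n^\alpha(1+n\theta)^{-\alpha-1/2},\qquad 0\le\theta\le\pi/2 .
\]
On the other hemisphere the same bound holds with $\beta$ and $\pi-\theta$ in place of $\alpha$ and $\theta$. Since $|\nabla k|\le|p'|\sin\theta$ and $|\nabla^2k|\le C(|p''|\sin^2\theta+|p'|)$, we get (a).

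For (b), cut the caps of radius $\delta$ about $z$ and $-z$ into rings of width $\Delta/2$. By comparison of areas, the $l$-th ring contains at most $C(l+1)$ atoms. The sum is therefore at most
\[
\frac Cn+C\sum_{1\le l\le2\delta/\Delta}l\,\Big((nl\Delta)^{-3/2}+n^{-1}(nl\Delta)^{-1/2}\Big)\le\frac Cn+Cn^{-3/2}\Delta^{-2}\sqrt\delta,
\]
and $n^{-3/2}\Delta^{-2}\le\kappa^{-2}$.

Parts (c) and (d) are the formulas of Darboux and of Mehler--Heine for $P_N^{(1,0)}$, see \cite[Theorems 8.21.8 and 8.1.1]{Sz}. \qed

\section{Bounds for the Constant $\gamma$}\label{appC}

As $r\to0$ we have $\psi(r,\phi)=-\frac{r^2}8(1+2\cos2\phi)+O(r^3)$ and $1-A(r)\sim r^2/8$. Hence
\[
\gamma\ge\frac1{2\pi}\int_0^{2\pi}|1+2\cos2\phi|\dx\phi=\frac13+\frac{2\sqrt3}\pi=1.4359\ldots
\]
For the upper bound, we use $A=J_0+J_2$, $4A'=-2(J_1+J_3)$ and the Jacobi--Anger expansion. They give
\[
\psi=-J_2-2\im J_3\cos\phi+2\sum_{m\ge2}\im^mJ_m\cos m\phi ,
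\]
so the mean square of $\psi$ is
\[
\Phi=3J_2^2+4J_3^2+2\sum_{m\ge4}J_m^2 .
\]
Since $J_0^2+2\sum_{m\ge1}J_m^2=1$, we have $\Phi\le2$. Beyond the first positive zero of $J_1$, the largest value of $|A|$ is its first side lobe $0.1322\ldots$, so $\Phi\le3(1-|A|)^2$ there.

Up to that zero, $A$ and all $J_m$ with $m\ge1$ are nonnegative. The three-term recurrence gives $J_m=\frac r{2m}(J_{m-1}+J_{m+1})$ and $J_m\le\frac{2(m+1)}rJ_{m+1}$. Thus $J_m^2\le\frac43J_{m+1}(J_{m-1}+J_{m+1})$ for $m\ge3$. Applying this to odd $m$ yields
\[
\Phi\le3J_2^2+\sum_{l\ge2}\Big(\frac{16}3J_{2l-2}J_{2l}+\frac{22}3J_{2l}^2\Big)\le3\Big(J_2+2\sum_{l\ge2}J_{2l}\Big)^2=3(1-A)^2,
\]
where the last step uses $J_0+2\sum_{l\ge1}J_{2l}=1$. By the Cauchy--Schwarz inequality, $\gamma\le\sqrt3$. Consequently $7.22\le\kappa_1\le7.94$.

\begin{thebibliography}{99}

\bibitem{ADG} J.-M. Aza\"is, Y. de Castro, F. Gamboa, Spike detection from inaccurate samplings, \textit{Appl. Comput. Harmon. Anal.} 38 (2015).

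\bibitem{BDF} T. Bendory, S. Dekel, A. Feuer, Exact recovery of Dirac ensembles from the projection onto spaces of spherical harmonics, \textit{Constr. Approx.} 42 (2015).

\bibitem{CF} E. Cand\`es, C. Fernandez-Granda, Towards a mathematical theory of super-resolution, \textit{Comm. Pure Appl. Math.} 67 (2014).

\bibitem{dCG} Y. de Castro, F. Gamboa, Exact reconstruction using Beurling minimal extrapolation, \textit{J. Math. Anal. Appl.} 395 (2012).

\bibitem{DX} F. Dai, Y. Xu, \textit{Approximation Theory and Harmonic Analysis on Spheres and Balls}, Springer, 2013.

\bibitem{DP} V. Duval, G. Peyr\'e, Exact support recovery for sparse spikes deconvolution, \textit{Found. Comput. Math.} 15 (2015); arXiv:1306.6909.

\bibitem{FT} L. Fejes T\'oth, \textit{Lagerungen in der Ebene, auf der Kugel und im Raum}, Springer, 1953.

\bibitem{FC} M. Ferreira Da Costa, Y. Chi, On the stable resolution limit of total variation regularization for spike deconvolution, arXiv:1910.01629.

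\bibitem{FSV} F. Filbir, K. Schr\"oder, A. Veselovska, Super-resolution on the two-dimensional unit sphere, arXiv:2107.10762.

\bibitem{Gr} T. H. Gronwall, \"Uber die Laplacesche Reihe, \textit{Math. Ann.} 74 (1913).

\bibitem{LT} Q. Li, G. Tang, Approximate support recovery of atomic line spectral estimation: a tale of resolution and precision, \textit{Appl. Comput. Harmon. Anal.} 48 (2020).

\bibitem{PKP} C. Poon, N. Keriven, G. Peyr\'e, A dual certificates analysis of compressive off-the-grid recovery, arXiv:1802.08464.

\bibitem{Sz} G. Szeg\H{o}, \textit{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\end{thebibliography}

\end{document}
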